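\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{When Can Balanced Simultaneous Confidence Regions Be Improved?\\ A Dimension Threshold in the Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Balanced simultaneous confidence regions cover each of several estimands with the same probability. We ask whether the usual balanced Wald regions can be replaced by balanced regions that are never larger and have a higher joint coverage probability. The estimators are jointly normal with a known nonsingular covariance matrix, and randomization is allowed. Call an estimand isolated if its estimator is independent of all the others, and let $d^*$ be the total dimension minus the dimension of the largest isolated estimand, if there is one. For $d^*\le2$, we prove that no improvement exists at any level, however large the total dimension is. For $d^*\ge3$, exactly balanced improvements exist for every covariance matrix at all sufficiently small error levels. They exist at every level if the estimators are independent, and for many-to-one comparisons with at least four treatments. In particular, for independent scalar estimators, balance moves the critical dimension of Stein's phenomenon from three to four.

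\section{Introduction}
When several estimands are studied at once, it is natural to require that their confidence regions fail equally often. Beran \cite{beran} called such regions balanced. Munko \cite{munko} gave a general construction of asymptotically balanced multiple tests, in which the common local level is raised until the family-wise error rate reaches $\alpha$. Remark~4 of \cite{munko} inverts these tests and also considers possibly smaller regions.

The local level cannot be raised any further, but the regions could be moved. For a normal mean, shrinking the center of the usual confidence ball increases its coverage from dimension three on \cite{stein,brown66,joshi67,hwang}. In dimensions one and two this is impossible \cite{joshi69,brownfox}. Sets of smaller volume are also known \cite{shino89,tseng}; see \cite{casella} for a survey. This theory only constrains the joint coverage. Shrinkage changes the local coverage probabilities by unequal amounts that depend on the unknown parameter, so it does not answer the question for balanced regions. Work that shortens multiple intervals by allocating unequal levels \cite{kim} gives up balance by design. We know of no earlier admissibility result under the constraint of balance.

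In this paper, we study the question for Wald regions in the Gaussian model with known covariance, allowing randomized procedures. The relevant quantity is the dimension $d^*$ that remains after deleting the largest estimand whose estimator is independent of the others. Theorem~\ref{thm:no} shows that the joint coverage of the regions of \cite{munko} cannot be improved if $d^*\le2$. Theorem~\ref{thm:yes} proves the converse for every nonsingular covariance matrix when $\alpha$ is small enough, and for every $\alpha$ in several cases. These include independent estimators and the running example of \cite{munko} with at least four treatments. We do not prove the converse for all covariance matrices and all levels at once.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:cost} determines what it costs to restore balance after shrinkage. The main results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. The proofs are in the appendices.

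\section{General setup}\label{sec:setup}
There are $L\ge2$ estimands $\theta_\ell\in\R^{d_\ell}$, of total dimension $d=\sum_\ell d_\ell$. We observe
\[
X=(X_1,\ldots,X_L)=\theta+Z,\qquad Z\sim\mathcal N_d(0,\Sigma),\qquad\theta\in\R^d,
\]
where $\Sigma$ is known and positive definite, with diagonal blocks $I_{d_\ell}$. This is the local limit of jointly asymptotically normal estimators, each standardized by its own covariance matrix. It holds exactly for normal data with known covariances.

Let $B_\ell\subset\R^{d_\ell}$ be the closed centered ball of radius $c_\ell$, and let $K=B_1\times\cdots\times B_L$. For $\alpha\in(0,1)$, the radii and the local coverage $p=1-\beta$ are determined by
\[
P(Z_\ell\in B_\ell)=p\quad\text{for all }\ell,\qquad P(Z\in K)=1-\alpha .
\]
Applied to the statistics $|X_\ell-\xi|^2$, the method of \cite{munko} gives the \emph{standard regions} $CR_\ell=X_\ell+B_\ell$. They differ from the max-type regions whenever the $d_\ell$ are unequal.

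Other regions may depend on $X$ and on an independent uniform variable $U$. We require that the relation $\xi\in C_\ell(x,u)$ is Borel, and write $C=C_1\times\cdots\times C_L$.

\begin{defi}[Competitors]
Regions $C_\ell=C_\ell(X,U)$ form a competitor if
\begin{enumerate}
\item[(i)] $C_\ell\subset M_\ell+B_\ell$ for measurable centers $M_\ell=M_\ell(X,U)$;
\item[(ii)] $P_\theta(\theta\in C)\ge1-\alpha$ for all $\theta$;
\item[(iii)] $P_\theta(\theta_1\in C_1)=\cdots=P_\theta(\theta_L\in C_L)$ for all $\theta$.
\end{enumerate}
A competitor is an improvement if (ii) is strict for some $\theta$. It is a uniform improvement if its regions are convex bodies and, for every $\theta$, (ii) is strict and each $C_\ell$ has smaller expected volume than $CR_\ell$.
\end{defi}

Here, a convex body is a compact convex set with nonempty interior. The common value in (iii) may depend on $\theta$; see Remark~\ref{rem:level}.

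\begin{defi}[Reduced dimension]
The estimand $k$ is isolated if $\Sigma_{jk}=0$ for all $j\ne k$. With $\max\emptyset=0$, we set
\[
d^*=d-\max\{d_k: k\text{ is isolated}\}.
\]
\end{defi}

\begin{ex}\label{ex:dunnett}
Examples~1 and~3 of \cite{munko} compare $L$ treatments with one control. If all group variances are positive, this leads to $d_\ell=1$ and $\Sigma_{jk}=\lambda_j\lambda_k$ for $j\ne k$, with $\lambda_j\in(0,1)$. No estimand is isolated, so $d^*=L$. For $L$ independent scalar estimators, $d^*=L-1$.
\end{ex}

\section{The cost of restoring balance}\label{sec:cost}
Let $\Pi_\ell$ be the orthogonal projection of $\R^d$ onto the $\ell$th block. Let $\phi_\ell$ be the value of the standard normal density on $\partial B_\ell$, and put $h_\ell=\phi_\ell\operatorname{vol}(B_\ell)$. The effect of a small shift $m$ is described by
\[
H=-D^2_mP(Z+m\in K)\big|_{m=0},\qquad
h_\ell\Pi_\ell=-D^2_mP(Z_\ell+m_\ell\in B_\ell)\big|_{m=0}.
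\]
The second identity follows from the divergence theorem.

\textbf{Multipliers for the balance constraint.}
Unequal local coverages can be corrected by occasionally reporting smaller or shifted regions. Call $A=A_1\times\cdots\times A_L$ \emph{permitted} if each $A_\ell$ is a convex body inside a translate of $B_\ell$. Define
\[
\M=\Big\{\mu\in\R^L:\ \sum_\ell\mu_\ell=0,\quad P(Z\in A)+\sum_\ell\mu_\ell P(Z_\ell\in A_\ell)\le1-\alpha\ \text{ for all permitted }A\Big\}
\]
and $N_\mu=H+\sum_\ell\mu_\ell h_\ell\Pi_\ell$. Equality holds for $A=K$, so $\M$ is the set of Lagrange multipliers for which $K$ is optimal. Finally, let
\[
\kappa_k=\min_{t\in B_k}P(Z_j\in B_j\text{ for all }j\ne k\mid Z_k=t).
\]

\begin{lem}\label{lem:mult}
The set $\M$ is compact and contains $0$. For every $\mu\in\M$:
\begin{enumerate}
\item[(1)] $N_\mu$ is positive semidefinite;
\item[(2)] the negative parts satisfy $\sum_\ell\mu_\ell^-\le(1-\alpha)/p\le1$;
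\item[(3)] $\mu_k\ge-\kappa_k$ for all $k$;
\item[(4)] $N_\mu$ is positive definite on the $k$th block if $k$ is not isolated.
\end{enumerate}
\end{lem}

Part (4) explains the role of isolation. If a non-isolated estimand gains local coverage, the surplus can be removed at points where the other regions fail most often. An isolated estimand has no such points.

\textbf{From shrinkage to exactly balanced regions.}
We need a single shrinkage rule that gains for all the matrices $N_\mu$. Write $\br u=(1+|u|^2)^{1/2}$.

\begin{defi}[Stein field]
A smooth map $f:\R^n\to\R^n$ is a Stein field for a set $\mathcal S$ of $n\times n$ matrices if
\[
\sup_u\ \br u^{1+j}|D^jf(u)|<\infty\quad\text{for all }j\ge0,\qquad
\inf_{u,\ N\in\mathcal S}\ \br u^2\tr(N\,Df(u))>0 .
\]
\end{defi}

\begin{lem}\label{lem:construct}
Suppose that $\{W^\top N_\mu V:\mu\in\M\}$ has a Stein field for some $V,W\in\R^{d\times n}$. Then a uniform improvement exists.
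\end{lem}

\begin{ex}
Consider four independent scalar estimators. By Lemma~\ref{lem:mult}(2), $N_\mu/(h_1p^3)$ lies in the convex hull of the diagonal matrices whose diagonals are permutations of $(2,1,1,0)$. Put $w_i=u_i^2/\br u^2$ and $f_i(u)=u_i(1-w_i/8)/\br u^2$. Then $\br u^2\partial_if_i=1-\frac{19}8w_i+\frac12w_i^2$, and $\sum_iw_i\le1$ gives
\[
\br u^2(2\partial_1f_1+\partial_2f_2+\partial_3f_3)\ge4-\tfrac{19}8(1+w_1)+w_1^2\ge\tfrac14 .
\]
By symmetry, $f$ is a Stein field, and Lemma~\ref{lem:construct} applies.
\end{ex}

Under dependence the matrices are not diagonal and may be nearly singular. The next lemma shows that one common zero entry is enough, with no restriction on the ratio of the eigenvalues.

\begin{lem}\label{lem:zero}
Every compact set of symmetric positive definite $3\times3$ matrices with $N_{13}=0$ has a Stein field.
\end{lem}

Improving an estimator under a class of quadratic losses was studied by Brown \cite{brown75} and Shinozaki \cite{shino80}. The diagonal case of Lemma~\ref{lem:zero} is essentially due to \cite{brown75}.

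\section{Main results}\label{sec:main}
We begin with the obstruction, which holds at every level.

\begin{theorem}\label{thm:no}
Let $\alpha\in(0,1)$ and $d^*\le2$. Then every competitor satisfies $P_\theta(\theta\in C)=1-\alpha$ for all $\theta$. If also $\max_\ell d_\ell\le2$, then almost surely $C_\ell$ and $CR_\ell$ differ only by a Lebesgue null set, for every $\ell$.
\end{theorem}

For instance, take two independent estimators of dimensions $2$ and $100$. Recentering the large ball as in \cite{hwang} raises the joint coverage at every $\theta$. By Theorem~\ref{thm:no}, none of this gain can be kept under balance.

\begin{theorem}\label{thm:yes}
Let $d^*\ge3$. A uniform improvement exists in each of the following cases:
\begin{enumerate}
\item[(a)] $\alpha\le\alpha_0$, where $\alpha_0>0$ depends on $\Sigma$ and the block dimensions;
\item[(b)] $\Sigma=I_d$;
\item[(c)] some estimand of dimension at least three is not isolated;
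\item[(d)] $\Sigma$ has the many-to-one form of Example~\ref{ex:dunnett} and $L\ge4$;
\item[(e)] all estimands are scalar, $L\ge6$, and $\Sigma$ lies outside a Lebesgue null set of correlation matrices, which may depend on $\alpha$.
\end{enumerate}
In (b)--(e), the level $\alpha\in(0,1)$ is arbitrary.
\end{theorem}

Together, the two theorems give the exact threshold in two regimes.

\begin{cor}
For every fixed $\Sigma$ and all sufficiently small $\alpha$, an improvement exists if and only if $d^*\ge3$. For independent estimators and every $\alpha$, an improvement exists if and only if $\sum_\ell d_\ell-\max_\ell d_\ell\ge3$.
\end{cor}

Hence three independent intervals cannot be improved, whereas four can. At sufficiently small levels, three intervals can be improved exactly when no estimator is independent of the other two.

\begin{rem}[The local level]\label{rem:level}
If $\max_\ell d_\ell\le2$, every improvement has common local coverage below $p$ at some $\theta$. This is shown at the end of the proof of Theorem~\ref{thm:no}. In our construction, the deviation from $p$ can be made uniformly as small as desired.
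\end{rem}

\begin{rem}[Comparison with the stepwise regions of \cite{munko}]
The second system in Remark~4 of \cite{munko} does not settle our question. As printed, it tests one common value $\xi$ for all estimands in an index set. Suppose the estimands in Example~3 of that paper are pairwise distinct. At the true value of the $\ell$th estimand, all other statistics diverge, so only the index set $\{\ell\}$ contributes. The joint coverage then tends to that of the unadjusted intervals, which is below $1-\alpha$ for a nonsingular covariance matrix.
\end{rem}

\section{Discussion}\label{sec:disc}
Balance is a real constraint on what shrinkage can achieve. It can remove Stein's phenomenon in arbitrarily high dimension, while any dependence involving an estimand of dimension at least three brings the phenomenon back. Dependence is therefore useful for more than the choice of the local level.

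Theorem~\ref{thm:yes} is an existence result. Its procedures are randomized, their gain is small, and they use the true covariance matrix. We have not studied versions with an estimated or resampled covariance matrix.

It remains open whether $d^*\ge3$ suffices for every pair $(\Sigma,\alpha)$. For a given pair, criterion $(\ast)$ in Appendix~\ref{app:thm} is sufficient. It is enough to check it at the vertices of the polytope described by $\sum_\ell\mu_\ell=0$ and Lemma~\ref{lem:mult}(2)--(3).

\appendix
\section{Details on the construction}
In estimates, $C$ and $\gamma$ denote positive constants. Let $Y\sim\mathcal N(0,\Gamma)$ be nondegenerate. We use two published facts.
\begin{itemize}
\item Marginals and convolutions of log-concave functions are log-concave \cite{prekopa}.
\item For a convex body $A$, the function $m\mapsto\Phi^{-1}(P(Y+m\in A))$ is concave, where $\Phi$ is the standard normal distribution function \cite{ehrhard}. Thus $P(Y+m\in A)$ is concave where it exceeds $1/2$.
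\end{itemize}
For every Borel set $A$, differentiating the density gives
\begin{equation}\label{eq:hess}
-D_m^2P(Y+m\in A)\big|_{m=0}=\Gamma^{-1}\,\E[(\Gamma-YY^\top)\one_A(Y)]\,\Gamma^{-1}.
\end{equation}
This matrix is positive definite if $A$ is a symmetric convex body. Indeed, let $T$ be a standardized linear form in $Y$. Then $q(t)=P(Y\in A\mid T=t)$ is even, log-concave and not constant, so $\E[(1-T^2)q(T)]=\E[(1-T^2)(q(T)-q(1))]>0$. An even log-concave function is nonincreasing along rays, and hence
\begin{equation}\label{eq:stab}
P(Y+m\in A)\le P(Y\in A)-\gamma\min(1,|m|^2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
We have $0\in\M$ by \eqref{eq:stab}. For $\mu\in\M$, the function $m\mapsto P(Z+m\in K)+\sum_\ell\mu_\ell P(Z_\ell+m_\ell\in B_\ell)$ is maximal at $0$, which gives (1). Shrinking the balls with $\mu_\ell<0$ towards points gives $p\sum_\ell\mu_\ell^+\le1-\alpha$. This proves (2), and compactness follows because $\M$ is closed.

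Fix $k$, and let the index $-k$ collect the other blocks. Write $Z_{-k}=RZ_k+Z^\perp$, where $R=\Sigma_{-k,k}$ and $Z^\perp$ is independent of $Z_k$. Put
\[
G(v)=P(Z^\perp+v\in K_{-k}),\qquad F(t)=G(Rt),\qquad Q(t)=-D^2G(Rt).
\]
Cutting a small cap off $B_k$ at $t\in\partial B_k$ shows that $F(t)+\mu_k\ge0$. Since $F$ is even and log-concave, its minimum $\kappa_k$ over $B_k$ is attained on $\partial B_k$. This proves (3).

Let $m_k=a$ and $m_{-k}=b$, and let $\phi$ be the standard normal density on $\R^{d_k}$. Then $m^\top(H-\kappa_kh_k\Pi_k)m$ is minus the second derivative at $s=0$ of
\[
\int_{B_k}\phi(t-sa)\,\big[G(R(t-sa)+sb)-\kappa_k\big]\,dt .
\]
Apply the divergence theorem to the terms containing a derivative in $t$. On $\partial B_k$, with outer normal $\mathbf n$, we have $\phi=\phi_k$ and $\nabla\phi=-c_k\phi_k\mathbf n$. Converting the boundary terms that contain $\nabla G$ back to volume integrals gives
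\begin{align}
m^\top(H-\kappa_kh_k\Pi_k)m={}&\int_{B_k}(\phi-\phi_k)\,b^\top Qb+\phi_k\int_{B_k}(b-Ra)^\top Q\,(b-Ra)\notag\\
&+c_k\phi_k\int_{\partial B_k}(a^\top\mathbf n)^2(F-\kappa_k).\label{eq:identity}
\end{align}

For (4), let $b=0$, $a\ne0$ and $R\ne0$. By (3), it suffices to show that \eqref{eq:identity} is positive. The middle term is $-\phi_k$ times the second derivative at $0$ of the even log-concave function $s\mapsto\int_{B_k}F(t+sa)\,dt$, so it is nonnegative. The last term is positive unless $F=\kappa_k$ on $\partial B_k$. In that case, note that $F(0)>\kappa_k$ by \eqref{eq:stab}. Log-concavity then gives $\nabla F=-\lambda\mathbf n$ on $\partial B_k$ with a positive function $\lambda$. So the middle term equals $\phi_k\int_{\partial B_k}\lambda\,(a^\top\mathbf n)^2>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:construct}]
Let $f$ be the Stein field, and let $\mathcal T$ be the closure of $\{\br u^2V\,Df(u)W^\top:u\in\R^n\}$. This set is compact, and $\tr(N_\mu T)>0$ for all $T\in\mathcal T$ and $\mu\in\M$.

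\emph{Step 1: balance to first order.} For a matrix $T$ and a permitted set $A$, define vectors in $\R^{1+L}$ by
\[
e(T)=\big(\tr(HT),\,(h_\ell\tr(\Pi_\ell T))_\ell\big),\qquad
e(A)=\big(P(Z\in A)-(1-\alpha),\,(P(Z_\ell\in A_\ell)-p)_\ell\big).
\]
Let $O$ be the open convex cone of all $(\eta_0,\ldots,\eta_L)$ with $\eta_1,\ldots,\eta_L>0$ and $\eta_0>\eta_1+\cdots+\eta_L$. We claim that for each $T\in\mathcal T$ there are finitely many permitted $A^i$, numbers $a_i\ge0$ and $b\in\R$ with
\[
\eta=e(T)+\sum_ia_i\,e(A^i)-b\,(0,1,\ldots,1)\in O .
\]
Otherwise, some nonzero functional $(\mu_0,\mu)$ is nonnegative on $O$ and nonpositive on all vectors of this form. The first property gives $\mu_0\ge0$ and $\mu_0+\mu_\ell\ge0$. The second gives $\sum_{\ell\ge1}\mu_\ell=0$. Thus $\mu_0>0$, and we may take $\mu_0=1$. The second property now gives $\mu\in\M$ and $\tr(N_\mu T)\le0$, a contradiction.

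A choice that works for $T$ also works near $T$. By a finite cover and a smooth partition of unity, we obtain one finite list of sets $A^i$ and smooth functions $a_i(T)\ge0$, $b(T)$ such that $\eta(\mathcal T)$ is a compact subset of $O$.

\emph{Step 2: recentering.} As in \cite{brown66,joshi67}, we use a small and slowly varying shift. For $\varepsilon>0$, put $u=\varepsilon W^\top\Sigma^{-1}x$ and
\[
g(x)=\varepsilon^2Vf(u),\qquad\omega(x)=\varepsilon^3\br u^{-2},\qquad T(x)=\br u^2V\,Df(u)W^\top .
\]
Then $Dg\,\Sigma=\omega T$ and $|g|^2+|D^2g|\le C\varepsilon\omega$. Below, all $o$-terms are uniform in the location as $\varepsilon\to0$. Define
\[
s_i=\omega\,a_i(T),\qquad s=\sum_is_i,\qquad t=p+\omega\,b(T).
\]
Each $\psi\in\{s_i,\,t,\,\omega\,\eta_\ell(T)\}$ satisfies $|\nabla\psi|\le C\varepsilon\omega$. Also, $\omega(y+z)\le C\omega(y)\br z^2$. Therefore
\begin{equation}\label{eq:slow}
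\E|\psi(y+\zeta)-\psi(y)|=o(\omega(y))\qquad\text{for every fixed Gaussian vector }\zeta .
\end{equation}

For small $\varepsilon$, the map $z\mapsto z-g(\theta+z)$ is a diffeomorphism. Write its inverse as $w+v(w)$. On bounded sets,
\[
v(w)=g(\theta)+Dg(\theta)w+o(\omega(\theta)),\qquad Dv(w)=Dg(\theta)+o(\omega(\theta)),\qquad|v(w)|^2=o(\omega(\theta)).
\]
Let $\varphi$ be the density of $Z$, and expand $\int_K\varphi(w+v)\det(I+Dv)\,dw$. The term linear in $g(\theta)$ vanishes by symmetry. By \eqref{eq:hess},
\begin{align}
P(Z-g(\theta+Z)\in K)&=1-\alpha+\int_K\big(\tr Dg(\theta)-w^\top\Sigma^{-1}Dg(\theta)w\big)\varphi(w)\,dw+o(\omega(\theta))\notag\\
&=1-\alpha+\omega(\theta)\big[\tr(HT(\theta))+o(1)\big].\label{eq:joint}
\end{align}
Let $\Sigma_{\cdot\ell}$ be the $\ell$th block column of $\Sigma$, and write $y'=y+\Sigma_{\cdot\ell}Z_\ell$ for $y\in\R^d$. The same computation in $\R^{d_\ell}$ gives
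\begin{equation}\label{eq:local}
P(Z_\ell-g_\ell(y')\in B_\ell)=p+\omega(y)\big[h_\ell\tr(\Pi_\ell T(y))+o(1)\big].
\end{equation}

\emph{Step 3: exact balance.} We condition on a sufficient statistic for the nuisance parameters, as in the classical construction of similar tests. Put
\[
\Psi_\ell(y,r)=\E\Big[(1-s(y'))\one\{|Z_\ell-g_\ell(y')|\le r\}+\sum_is_i(y')\one\{Z_\ell\in A^i_\ell\}-t(y')\Big].
\]
By \eqref{eq:slow} and \eqref{eq:local},
\begin{equation}\label{eq:psi}
\Psi_\ell(y,c_\ell)=\omega(y)\big[\eta_\ell(T(y))+o(1)\big]>0 .
\end{equation}
The functions $g$, $s_i$, $t-p$ and each of their derivatives tend to zero uniformly. The change of variables of Step~2 therefore shows that $\Psi_\ell$ is smooth. It also shows that $\Psi_\ell$ converges to $P(|Z_\ell|\le r)-p$, together with two derivatives, uniformly on $\R^d\times[c_\ell/2,c_\ell]$. So $\Psi_\ell(y,\cdot)$ has a unique zero $r_\ell(y)$ in $(c_\ell/2,c_\ell)$. By the implicit function theorem, the first two derivatives of $r_\ell$ tend to zero uniformly.

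The procedure is as follows. With probability $s_i(X)$, report $X_\ell-A^i_\ell$ for all $\ell$. With the remaining probability $1-s(X)>0$, report
\[
\big\{\xi\in\R^{d_\ell}:\ |X_\ell-g_\ell(X)-\xi|^2-r_\ell\big(X-\Sigma_{\cdot\ell}(X_\ell-\xi)\big)^2\le0\big\}\qquad\text{for all }\ell .
\]
For small $\varepsilon$, the defining function is convex in $\xi$. Hence this region is a convex body inside an open ball of radius $c_\ell$. This gives (i) and the strict reduction of the expected volumes.

At $\xi=\theta_\ell$, the argument of $r_\ell$ is $Y^\ell=X-\Sigma_{\cdot\ell}Z_\ell$, which is independent of $Z_\ell$. Conditioning on $Y^\ell$ and using $\Psi_\ell(y,r_\ell(y))=0$, we get
\[
P_\theta(\theta_\ell\in C_\ell)=\E_\theta\,t(X)\qquad\text{for all }\ell\text{ and }\theta .
\]
This is (iii).

\emph{Step 4: joint coverage.} If each $r_\ell$ were replaced by $c_\ell$, the joint coverage would be $1-\alpha+\omega(\theta)[\eta_0(T(\theta))+o(1)]$, by \eqref{eq:slow} and \eqref{eq:joint}. Reducing the $\ell$th radius loses at most $\E_\theta\Psi_\ell(Y^\ell,c_\ell)$. By \eqref{eq:slow} and \eqref{eq:psi},
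\[
P_\theta(\theta\in C)\ge1-\alpha+\omega(\theta)\Big[\eta_0(T(\theta))-\sum_{\ell=1}^L\eta_\ell(T(\theta))+o(1)\Big].
\]
For small $\varepsilon$, the bracket is positive for all $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Let $\mathcal S$ be the given set, and suppose that it has no Stein field.

\emph{Step 1: a dual object.} Consider the smooth maps $f:\R^3\to\R^3$ that are homogeneous of degree $-1$ outside some ball. Compactify $\R^3$ by a sphere of directions at infinity. Each function $(u,N)\mapsto\br u^2\tr(N\,Df(u))$ extends continuously to the product of this compactification with $\mathcal S$. These functions form a vector space, and by assumption none of them is strictly positive. By the Hahn--Banach and Riesz theorems, a probability measure $\nu$ annihilates all of them.

If $\nu$ charges $\R^3\times\mathcal S$, define a matrix-valued measure on $\R^3$ by $\sigma(du)=\br u^2\int N\,\nu(du,dN)$. Testing with compactly supported $f$ shows that its rows are divergence free.

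Otherwise $\nu$ lives on pairs of a unit vector $e$ and a matrix $N$. Then define $\sigma$ by
\[
\int\psi\,d\sigma=\int_0^\infty\!\!\int\psi(re)\,N\,\nu(de,dN)\,r\,dr .
\]
For compactly supported smooth $f$, the map $\bar f(u)=\int_0^\infty f(ru)\,dr$ is smooth away from $0$ and homogeneous of degree $-1$. It satisfies $D\bar f(e)=\int_0^\infty Df(re)\,r\,dr$. Cutting $\bar f$ off near $0$ and integrating against $\nu$ shows again that the rows of $\sigma$ are divergence free.

In both cases $\sigma\ne0$, and its mass on the ball $B(0,R)$ is $O(R^2)$. After mollifying and translating, $\sigma$ is a smooth symmetric matrix field with divergence-free rows. With $\tau=\tr\sigma$ and some $\delta\in(0,1)$, it satisfies
\[
\sigma_{13}=0,\qquad\delta\tau I\preceq\sigma\preceq\tau I,\qquad\tau(0)>0,\qquad\int_{B(0,R)}\tau\le CR^2\quad(R\ge1).
\]
We show that this is impossible.

\emph{Step 2: comparison of parallel lines.} For an interval $J$, let $J^r$ be its $r$-neighborhood. The first row gives $\partial_1\sigma_{11}+\partial_2\sigma_{12}=0$, and $|\sigma_{12}|\le\sigma_{11}/\delta$. Differentiation shows that the integral of $\sigma_{11}(s',\cdot,t)$ over $J^{|s'-s|/\delta}$ does not decrease as $s'$ moves away from $s$. The third row gives the same statement for $\sigma_{33}$ and the third coordinate. Combining the two,
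\begin{equation}\label{eq:lines}
\int_J\tau(s,v,t)\,dv\le\delta^{-2}\int_{J^r}\tau(s',v,t')\,dv,\qquad r=\frac{|s-s'|+|t-t'|}{\delta}.
\end{equation}
Take $s=t=0$ and $J=[-R,R]$, and integrate over $(s',t')\in[-R,R]^2$. This bounds $R^2\int_{-R}^R\tau(0,v,0)\,dv$ by $C\int_{B(0,CR)}\tau$. Consequently,
\begin{equation}\label{eq:axis}
\int_\R\tau(0,v,0)\,dv<\infty,\qquad\int_{B(0,R)}\tau\ge\gamma R^2\quad\text{for large }R .
\end{equation}

\emph{Step 3: doubling.} We use the barrier argument for adjoint solutions of elliptic equations, cf.\ \cite{fabes}. Let $\eta=\delta/8$, and choose an integer $j\ge3$ with $2(j-1)\delta\eta^2\ge10$. For $w=(9R^2-|u-x|^2)_+$, we have $\int\tr(\sigma D^2(w^j))=0$ and
\[
\tr(\sigma D^2(w^j))\ge2j\,w^{j-2}\tau\,\big(2(j-1)\delta|u-x|^2-9R^2\big).
\]
The last factor is at least $R^2$ outside $B(x,\eta R)$ and at least $-9R^2$ inside. Hence $\int_{B(x,2R)}\tau\le C\int_{B(x,\eta R)}\tau$ for all $x$ and $R$.

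Take $x=(0,R,0)$. By \eqref{eq:axis}, $\int_{B(x,\eta R)}\tau\ge\gamma'R^2$ for large $R$. So for some $|s|,|t|\le\eta R$, the integral of $\tau(s,\cdot,t)$ over $[R-\eta R,R+\eta R]$ is at least a positive constant. By \eqref{eq:lines},
\[
\int_{R/2}^{3R/2}\tau(0,v,0)\,dv\ge\gamma''>0\qquad\text{for all large }R .
\]
This contradicts the first part of \eqref{eq:axis}.
\end{proof}

\section{Proofs of the main results}\label{app:thm}
\noindent\textbf{Proof of Theorem~\ref{thm:no}}
We first need a variant of two-dimensional admissibility. Its case $w=0$ is classical \cite{blyth,joshi69,brownfox}. The weight $w$ will absorb the isolated estimand.

\begin{lem}\label{lem:blyth}
Let $n\le2$ and $Y=\vartheta+\zeta$, where $\zeta\sim\mathcal N_n(0,\Gamma)$ is nondegenerate. Let $U'$ be independent of $\zeta$, with a law that does not depend on $\vartheta$. Let $A\subset\R^n$ be a symmetric convex body. Let $A'$ be the preimage, under a nonzero coordinate projection $\Pi$, of a symmetric convex body in the range of $\Pi$. Let $m(Y,U')\in\R^n$ and $w(Y,U')\in[0,1]$ be measurable, and let $\lambda>0$. If
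\[
\E_\vartheta\big[w\,(\one_A(\zeta+m)-P(\zeta\in A))\big]+\lambda\big[P_\vartheta(\zeta+m\in A')-P(\zeta\in A')\big]\ge0\qquad\text{for all }\vartheta,
\]
then $\Pi m=0$ almost surely.
\end{lem}

\begin{proof}
If $n=1$, add an independent unshifted coordinate, replace $A$ by $A\times[-1,1]$, and rescale $\lambda$. So let $n=2$. We use Blyth's method with priors that are nearly harmonic for an operator determined by $A$.

The matrix $Q=\E[(\Gamma-\zeta\zeta^\top)\one_A(\zeta)]$ is positive definite. For $0<\varepsilon\le1$, put
\[
s(\vartheta)=\log(1+\vartheta^\top Q^{-1}\vartheta),\qquad\pi=e^{-\varepsilon^2s^2},\qquad\chi(\vartheta)=\varepsilon^2(1+s(\vartheta))/\br\vartheta .
\]
Then $\pi$ is integrable and $|\nabla\log\pi|\le C\chi\le C$. Moreover, $\tr(QD^2s)=4e^{-2s}$ and $|D^js|\le C\br\vartheta^{-j}$ for $1\le j\le3$. The $j$th derivative of $e^{-\varepsilon^2s^2}$ in $s$ is bounded by $C\varepsilon^je^{-\varepsilon^2s^2/2}$. Under $\vartheta\mapsto s$, the measure $e^{-s}d\vartheta$ becomes a constant multiple of $ds$. It follows that
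\begin{equation}\label{eq:prior}
\int\pi\chi^2+\int|\tr(QD^2\pi)|+\int|D^3\pi|\le C\varepsilon .
\end{equation}
Since $\chi(y-z)\le C\chi(y)\br z^2$, we also have $|\pi(y-z)-\pi(y)|\le C\pi(y)\chi(y)e^{C|z|}$.

Let $\varphi$ be the density of $\zeta$. For $S\in\{A,A'\}$, define
\[
T_S(y,m)=\int\big(\one_S(z+m)-\one_S(z)\big)\varphi(z)\pi(y-z)\,dz,\qquad
R_S(y)=\int\big(\one_S(z)-P(\zeta\in S)\big)\varphi(z)\pi(y-z)\,dz .
\]
Let $\delta_A=\min(1,|m|)$ and $\delta_{A'}=\min(1,|\Pi m|)$. The integral of $\varphi(z)e^{C|z|}$ over the symmetric difference of $S$ and $S-m$ is at most $C\delta_S$. With \eqref{eq:stab}, this gives
\[
T_S\le\pi\,(-\gamma\delta_S^2+C\chi\delta_S)\le\pi\,(-\gamma\delta_S^2/2+C\chi^2).
\]
By Fubini's theorem, $\int R_{A'}=0$. The kernel defining $R_A$ has mass zero, first moments zero and second moment matrix $-Q$. So Taylor's formula and \eqref{eq:prior} give $\int|R_A|\le C\varepsilon$.

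Integrating the assumed inequality against $\pi$ now yields
\[
0\le\E\int\big[w\,(T_A+R_A)+\lambda(T_{A'}+R_{A'})\big]dy\le C\varepsilon-\frac{\lambda\gamma}2\,\E\int\pi\,\delta_{A'}^2\,dy ,
\]
where $\E$ averages over $U'$. As $\varepsilon\downarrow0$, we have $\pi\uparrow1$, and the claim follows.
\end{proof}

Let a competitor be given, and put $m_\ell=M_\ell-X_\ell$. All $P_\theta$ have the same null sets.

Suppose first that no estimand is isolated. Then $d=2$. Lemma~\ref{lem:blyth} with $w=0$ and $A'=K$ gives $m=0$, so $C\subset CR=\prod_\ell CR_\ell$ almost surely. By (ii), the coverage is exactly $1-\alpha$, and each fixed $\theta$ lies in $CR\setminus C$ with probability zero. By Fubini's theorem, $CR\setminus C$ is almost surely a null set. This proves both claims.

Now let $k$ be isolated with $d-d_k\le2$, and put $q=P(Z_{-k}\in K_{-k})$, so that $1-\alpha=pq$. Fix $\theta_k$, and set
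\[
Y=X_{-k},\qquad U'=(X_k,U),\qquad w=\one\{\theta_k\in C_k\}.
\]
For every $j\ne k$, conditions (i)--(iii) give
\begin{align*}
&\E_\theta\big[w\,(\one_{K_{-k}}(Z_{-k}+m_{-k})-q)\big]+q\big[P_\theta(Z_j+m_j\in B_j)-p\big]\\
&\qquad\ge P_\theta(\theta\in C)-pq+q\big[P_\theta(\theta_j\in C_j)-P_\theta(\theta_k\in C_k)\big]\ge0 .
\end{align*}
By Lemma~\ref{lem:blyth}, $C_j\subset CR_j$ almost surely for all $j\ne k$.

Let $\bar w(y)=\E\,w(y,U')$, and let $\varphi$ be the density of $Z_{-k}$. As functions of $\theta_{-k}$, conditions (iii) and (ii) give
\[
\bar w*\varphi=P_\theta(\theta_j\in C_j)\le p,\qquad
\bar w*(\varphi\one_{K_{-k}})\ge P_\theta(\theta\in C)\ge pq .
\]
Convolve the first function with $\varphi\one_{K_{-k}}$ and the second with $\varphi$. The results coincide, and they are at most $pq$ and at least $pq$, respectively. By continuity, all the inequalities in the display are equalities. So the joint coverage is $1-\alpha$ and the local coverage is $p$, for every $\theta$.

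Finally, consider any $\Sigma$ with $\max_\ell d_\ell\le2$, and any competitor whose local coverage is at least $p$ everywhere. Restrict to $\theta=\Sigma_{\cdot\ell}\vartheta$, and apply Lemma~\ref{lem:blyth} with $Y=X_\ell$, $U'=(X-\Sigma_{\cdot\ell}X_\ell,U)$, $w=0$ and $A'=B_\ell$. This gives $C_\ell\subset CR_\ell$ almost surely. As above, the difference is almost surely a null set. This proves the second claim and Remark~\ref{rem:level}.
\hfill\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:yes}}
We start with a sufficient criterion.
\begin{quote}
$(\ast)$ Some three-dimensional subspace of $\R^d$ contains a nonzero vector $v_1$ from a single block, and all $N_\mu$ with $\mu\in\M$ are positive definite on this subspace.
\end{quote}
Under $(\ast)$, choose $v_3\ne0$ in the subspace orthogonal to $v_1$ and $Hv_1$, and complete these vectors to a basis $V=(v_1,v_2,v_3)$. Since $N_\mu v_1\in\operatorname{span}(v_1,Hv_1)$, we have $(V^\top N_\mu V)_{13}=0$. Lemmas~\ref{lem:zero} and~\ref{lem:construct} then give a uniform improvement.

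\emph{Case (c).} By Lemma~\ref{lem:mult}(4), every three-dimensional subspace of the given block satisfies $(\ast)$.

\emph{Case (d).} Write $Z_j=\lambda_jY+(1-\lambda_j^2)^{1/2}\zeta_j$ with independent standard normal variables, and put $G_j(m)=P(|Z_j+m|\le c_j\mid Y)$. Each $G_j'(0)$ has the sign of $-Y$. Hence, for $j\ne k$,
\[
H_{jk}=-\E\Big[G_j'(0)G_k'(0)\prod_{\ell\ne j,k}G_\ell(0)\Big]<0 .
\]
Suppose that $x^\top N_\mu x=0$ for some $x\ne0$ supported on the first three coordinates. Let $\bar x$ have the entries $|x_j|$. The off-diagonal entries of $N_\mu$ are negative, so $\bar x^\top N_\mu\bar x\le0$. Lemma~\ref{lem:mult}(1) then gives $N_\mu\bar x=0$. But $(N_\mu\bar x)_4<0$. Thus the first three coordinates satisfy $(\ast)$.

\emph{Case (e).} Let $V=(e_1,e_2,e_3)$ and $W=(e_4,e_5,e_6)$ consist of unit coordinate vectors. Then $H_0=W^\top N_\mu V=W^\top HV$ does not depend on $\mu$. If $H_0$ is invertible, replace $V$ by $VH_0^{-1}$ and use a Stein field for $\{I_3\}$ in Lemma~\ref{lem:construct}.

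The Gaussian integrals over the cube are real analytic in $\Sigma$ and in the common radius. By the implicit function theorem, the radius is analytic in $\Sigma$. So $\det H_0$ is analytic on the open convex set of nonsingular correlation matrices. If the only nonzero correlations are $\Sigma_{14}=\Sigma_{25}=\Sigma_{36}=1/2$, then $H_0$ is diagonal by independence and symmetry. Its diagonal entries are negative by the computation in (d). Hence $\det H_0$ vanishes only on a null set.

\emph{Case (b).} Put $\Delta=\sum_\ell h_\ell\Pi_\ell$ and
\[
\mathcal D=\Big\{\sum_\ell(1+\nu_\ell)\Pi_\ell:\ \sum_\ell\nu_\ell=0,\ \sum_\ell\nu_\ell^-\le1\Big\}.
\]
Each matrix in $\mathcal D$ is diagonal and nonnegative, and vanishes on at most one block. Let $V_0\in\R^{d\times3}$ have $i$th row $(1,i,0)$ for odd $i$ and $(0,i,1)$ for even $i$.

Suppose that $d-\max_\ell d_\ell\ge3$. After deleting any block, at least three rows remain, and two of them are consecutive. Any three rows that are not all of the same parity are linearly independent. Hence all matrices in $V_0^\top\mathcal DV_0$ are positive definite, and their $(1,3)$ entries vanish. By Lemma~\ref{lem:zero}, this set has a Stein field $f_0$.

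If $\Sigma=I_d$, then $d-\max_\ell d_\ell=d^*\ge3$ and $H=p^{L-1}\Delta$. By Lemma~\ref{lem:mult}(2), $\Delta^{-1/2}N_\mu\Delta^{-1/2}\in p^{L-1}\mathcal D$. Now apply Lemma~\ref{lem:construct} with $V=W=\Delta^{-1/2}V_0$.

\emph{Case (a).} Fix $\Sigma$ and let $\alpha\to0$. Then $\beta\to0$, and the tails of the $\chi^2$ distribution give $c_\ell^2\sim2\log(1/\beta)$ and $h_\ell\sim\beta c_\ell^2/d_\ell$. Let $\rho<1$ be the largest operator norm of an off-diagonal block of $\Sigma$. The sum $|Z_j|^2+|Z_k|^2$ is stochastically bounded by $(1+\rho)\chi^2_{d_j+d_k}$. So the probability that two standard regions fail is at most $\beta^{2/(1+\rho)+o(1)}$.

In \eqref{eq:hess}, replacing $\one_K$ by $1-\sum_\ell\one\{Z_\ell\notin B_\ell\}$ turns $H$ into $\Delta$. The two functions differ only when at least two regions fail. By H\"older's inequality, $H-\Delta=o(\beta)$, and so
\begin{equation}\label{eq:diag}
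\Delta^{-1/2}H\Delta^{-1/2}\to I_d .
\end{equation}

Suppose first that the non-isolated estimands have total dimension at most two. Then there are none, or they are two scalars. Since $d\ge3$, some largest estimand is isolated, and $d-\max_\ell d_\ell=d^*\ge3$. By \eqref{eq:diag} and Lemma~\ref{lem:mult}(2), the matrices $\Delta^{-1/2}N_\mu\Delta^{-1/2}$ are uniformly within $o(1)$ of $\mathcal D$. Because $\br u^2Df_0(u)$ is bounded, $f_0$ remains a Stein field for small $\alpha$, and we conclude as in (b).

Otherwise, the non-isolated blocks span a space of dimension at least three. For $(\ast)$, it suffices to show that every $N_\mu$ is positive definite on this space. Given $\mu\in\M$, choose $k$ with $\mu_k$ minimal. Then $\mu_j\ge-1/2$ for all $j\ne k$, by Lemma~\ref{lem:mult}(2).

We use the notation of \eqref{eq:identity}. Uniformly in $t\in B_k$,
\[
1-F(t)\le\sum_{j\ne k}P(|Z_j^\perp|>c_j-\rho c_k)\to0 .
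\]
By Ehrhard's inequality, $Q$ is therefore positive semidefinite on $B_k$ for small $\alpha$. So the last two terms of \eqref{eq:identity} are nonnegative. Applying \eqref{eq:hess} to the complementary event and using the Cauchy--Schwarz inequality, we also get $\sup_{B_k}\|Q\|\to0$.

The matrix $\int_{B_k}\phi\,Q$ is the block $H_{-k,-k}$. Hence the first term of \eqref{eq:identity} is at least $b^\top H_{-k,-k}\,b-o(h_k)|b|^2$. The $h_\ell$ are all of the same order, so Lemma~\ref{lem:mult}(3) and \eqref{eq:diag} give
\[
m^\top N_\mu m\ge\big(\tfrac12-o(1)\big)\sum_{j\ne k}h_j|m_j|^2 ,
\]
uniformly in $\mu$. For small $\alpha$, this is positive unless $m$ lies in the $k$th block. If such an $m\ne0$ belongs to our space, then $k$ is not isolated, and $m^\top N_\mu m>0$ by Lemma~\ref{lem:mult}(4). Thus $(\ast)$ holds.
\hfill\qed

\end{document}
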